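# The Time–Accuracy Tradeoff of Low-Rank Matrix Regression with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with an $m\times q$ coefficient matrix of rank $r$, exhaustive search has prediction error of order $\sigma^2r(m+q)/n$ on every design. Known efficient methods reach this rate only on well-conditioned designs. This paper determines what a given running time can achieve when the design is arbitrary. We give an algorithm that runs in time $(mq)^{O(\ell)}\mathrm{poly}(n)$ and has error of order
$$\frac{\sigma^2}{n}\Big(r(m+q)+\frac{r^2mq}{r^2+\ell}\Big),$$
with no dependence on the condition number. We also prove a matching lower bound for polynomials of degree $\ell$ in an associated testing problem. Under the low-degree hypothesis for that problem, the rate is optimal up to logarithmic factors among all algorithms with this running time, including improper learners that are given the covariance of a Gaussian design. In particular, under the same hypothesis, a rank-one $d\times d$ model needs $d^2/\mathrm{polylog}(d)$ samples in polynomial time, although $O(d)$ samples suffice statistically.

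## 1 Introduction

Images, multichannel recordings and connectivity maps are covariates that come as matrices. A standard way to regress on them is to assume that the $m\times q$ coefficient matrix has a small rank $r$ (Zhou and Li, 2014). The entries of such covariates are often strongly correlated. Statistically, this does no harm. Rank-constrained least squares has prediction error about $\sigma^2r(m+q)/n$ on any design, because the covering numbers of a real algebraic set are governed by its dimension and degree (Zhang and Kileel, 2023). The only known ways to compute this estimator take exponential time.

Efficient methods rely on restricted isometry or eigenvalue conditions. For example, nuclear norm penalization has error of order $\kappa\sigma^2r(m+q)/n$ on a Gaussian design with condition number $\kappa$ (Negahban and Wainwright, 2011; Koltchinskii et al., 2011; Candès and Plan, 2011). For large $\kappa$, this is no better than the rate $\sigma^2mq/n$ of ordinary least squares, which ignores the rank. To our knowledge, it has been open whether this loss is necessary, and what can be gained with more time. Computational gaps are known for low-rank *tensor* regression on isotropic designs, but they disappear for matrices (Luo and Zhang, 2022). Algebraic methods for finding low-rank matrices in a subspace require generic, noiseless input (Johnston et al., 2023).

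The closest earlier work concerns sparse regression. Zhang et al. (2014) proved a gap for worst-case designs and estimators whose output must be sparse. For unrestricted predictors and Gaussian designs with unknown covariance, Kelner et al. (2024) and Buhai et al. (2024) gave low-degree evidence that $k$-sparse regression needs about $k^2$ samples. Their bounds have no matching algorithm. Our hard distribution uses their idea of hiding the signal in a direction of very small variance.

This paper makes three contributions. First, we give an algorithm whose error decreases with its running time, from the least squares rate to the minimax rate, on every design (Theorems 1 and 2). Second, we prove a low-degree lower bound with the same dependence on the dimensions, the rank and the degree (Theorem 3). Third, we reduce the testing problem of Theorem 3 to regression on a fixed design, and to regression on a Gaussian design with *known* covariance. Under the low-degree hypothesis, this shows that the whole tradeoff is optimal up to logarithmic factors (Theorem 4). Theorems 1–3 are unconditional.

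## 2 Methodology

We observe
$$y_i=\langle X_i,\Theta^*\rangle+\xi_i,\qquad i=1,\dots,n,\qquad \operatorname{rank}(\Theta^*)\le r\le\min(m,q),$$
where $X_i\in\mathbb R^{m\times q}$, the errors $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the $X_i$, and $\sigma$ is known. We write $N=mq$ and identify matrices with vectors in $\mathbb R^N$. Two settings are considered.

- **Fixed design.** The $X_i$ are arbitrary, and $L\Theta=(\langle X_i,\Theta\rangle)_{i\le n}$. An algorithm outputs $\hat w\in\mathbb R^n$, whose error is $\|\hat w-L\Theta^*\|^2/n$.
- **Random design.** The $X_i$ are independent copies of $X$. An algorithm outputs a predictor $\hat f$, whose error is $\mathbb E_X(\hat f(X)-\langle X,\Theta^*\rangle)^2$. The running time includes one evaluation of $\hat f$. In the *Gaussian model*, $X\sim\mathcal N(0,\Sigma)$ for an arbitrary $\Sigma\succeq0$, and $\mathbb E\langle X,\Theta^*\rangle^2\le\sigma^2$.

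The rates are expressed through
$$M_\ell=\frac{r^2mq}{r^2+\ell},\qquad K_\ell=r(m+q)+M_\ell .$$
The letters $C$ and $c_0$ denote positive absolute constants. In all upper bounds, $\ell$ is even and $2\le\ell\le r(m+q)$.

Our estimator is built on a sum-of-squares relaxation of the set of fitted values. For a linear map $L:\mathbb R^{N}\to\mathbb R^p$, let
$$\mathcal W=\{L\Theta:\operatorname{rank}(\Theta)\le r\}.$$
A linear functional $E$ on the polynomials of degree at most $\ell$ in $w\in\mathbb R^p$ is *admissible* if
$$E1=1,\qquad Ef^2\ge0\ \text{ when }\deg f\le\ell/2,\qquad Ef=0\ \text{ when $f$ vanishes on }\mathcal W .$$
The *relaxed ball* with center $c$ and radius $R>0$ is
$$\mathcal C(c,R)=\big\{Ew:\ E\text{ admissible},\ E\|w-c\|^\ell\le R^\ell\big\}.$$
This definition involves no norm of $\Theta$, which is why the conditioning of $L$ plays no role below.

## 3 Estimation Algorithm

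The algorithm performs least squares over a relaxed ball, moves the center to the solution, and halves the radius.

> **Algorithm 1: Least squares over shrinking relaxed balls**
>
> **Input:** A map $L$ into $\mathbb R^p$, responses $(y_i)_{i\in I}$ with $I\subseteq\{1,\dots,p\}$, a bound $B\in(0,\infty]$, an initial center $c$ and radius $R$, and a tolerance $\gamma$.
>
> **Steps:**
> 1. Let $S=\mathcal C(c,R)\cap[-B,B]^p$. Stop if $R<8\gamma$ or if $S$ is empty.
> 2. Replace $c$ by a minimizer of $\sum_{i\in I}(y_i-x_i)^2$ over $x\in S$.
> 3. Replace $R$ by $R/2$ and return to Step 1.
>
> **Output:** The center $c$.

Relaxed balls behave like ordinary balls under a change of center.

**Proposition 1.** *(a) The set $\mathcal C(c,R)$ is compact and convex. It lies in the Euclidean ball with center $c$ and radius $R$, and contains every point of $\mathcal W$ in that ball. (b) If $\|c-c'\|\le R$, then $\mathcal C(c,R)\subseteq\mathcal C(c',2R)$.*

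We use Algorithm 1 in three ways.

- **Fixed design.** For a confidence level $\delta$, put $u=\sqrt{2\log(2/\delta)}$. Use all responses, $B=\infty$, $c=y$, $R=\sigma(\sqrt n+u)$ and $\gamma=\sigma(12\sqrt{K_\ell}+u)$. Project the output onto the range of $L$, and write the result as $L\hat\Theta$.
- **Gaussian model with known covariance.** Factor $\Sigma=L^TL$ with $L$ of full row rank, and solve $X_i=L^Tg_i$. Apply the fixed-design procedure to the map $L$, the response vector $n^{-1}\sum_iy_ig_i$ and the noise level $\|y\|/n$.
- **Unknown design distribution.** Let $n_0=\lceil n/2\rceil$. To predict at $X$, list $X_1,\dots,X_{2n_0-1}$ and insert $X$ at a uniformly random position in the second half. Let $L$ be the design map of this list, and $I=\{1,\dots,n_0\}$. Given a finite $B$, use $c=0$, $R=B\sqrt{2n_0}$ and $\gamma=C(\sigma+B)\sqrt{K_\ell+\log n}$. The prediction $\hat f(X)$ is the coordinate of the output at the position of $X$.

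As for the cost, the range of $L$ has dimension at most $N$, so $E$ is described by $N^{O(\ell)}$ moments. The polynomials vanishing on $\mathcal W$ form the kernel of the substitution $f\mapsto f(L(UV^T))$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{q\times r}$. This kernel is found by linear algebra. Step 2 is therefore a semidefinite program of size $N^{O(\ell)}$. Its variables can be taken to be the moments of $(w-c)/R$, which lie in $[-1,1]$ for every $L$. Following the usual convention, we ignore numerical precision and count such a program as solvable in time polynomial in its size. There are $O(\log(nN))$ passes, so the total time is $N^{O(\ell)}\mathrm{poly}(n)$.

## 4 Theory

Sections 4.1 and 4.2 treat the upper bounds, and Sections 4.3 and 4.5 the lower bounds. Section 4.4 explains the two main lemmas. Complete proofs are in the Appendix.

### 4.1 Prediction error of the proposed estimator

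**Theorem 1 (Fixed design).** *Let $y=L\Theta^*+\xi$, where $L$ is any linear map, $\operatorname{rank}(\Theta^*)\le r$, and $\xi$ is a centered Gaussian vector with covariance $\preceq\sigma^2I$. With probability at least $1-\delta$,*
$$\|L\hat\Theta-L\Theta^*\|^2\le C\sigma^2\big(K_\ell+\log(2/\delta)\big).$$

**Theorem 2 (Random design).** *Let $n\ge2$.*

*(a) In the Gaussian model with known $\Sigma$, let $e^{-n}\le\delta\le1/2$. With probability at least $1-2\delta$, the predictor $\langle\cdot,\hat\Theta\rangle$ has error at most $C\sigma^2(K_\ell+\log(1/\delta))/n$.*

*(b) Suppose that $X$ has an arbitrary unknown distribution and $|\langle X,\Theta^*\rangle|\le B$ almost surely. Then the expected error of $\hat f$ is at most*
$$C(\sigma^2+B^2)\,\frac{K_\ell+\log n}{n}.$$
*The same bound holds in the Gaussian model with unknown $\Sigma$, with $B^2=8\sigma^2\log(2n)$.*

### 4.2 Discussion of Theorems 1 and 2

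**Three regimes.** For $\ell\le r^2$, the quantity $K_\ell$ is of order $mq$, as for ordinary least squares. For $r^2\le\ell\le r\min(m,q)$, it is of order $r^2mq/\ell$. For larger $\ell$, it is of order $r(m+q)$, the minimax value.

**Comparison with existing works.** The guarantees for nuclear norm penalization grow with the condition number. Theorem 1 applies to singular designs and needs no bound on $\Theta^*$. The output $\hat\Theta$ need not have low rank, and the lower bounds below allow for this.

### 4.3 Computational minimax rate

Fix $\kappa\ge1$, and put $\eta=1/10$ and $\alpha=\sqrt{1-\eta^2}$. Consider two distributions of $p$ pairs $(X_i,z_i)$.

- Under $\mathbb Q$, all entries of all the $X_i$ and $z_i$ are independent standard normal.
- Under $\mathbb P$, first draw $\theta=UV^T/\sqrt r$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{q\times r}$ are independent and uniformly distributed with orthonormal columns. Then draw independently
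$$X_i\sim\mathcal N\big(0,\,I-(1-\kappa^{-1})\theta\theta^T\big),\qquad z_i=\langle X_i,\Theta_0\rangle+\eta\zeta_i,$$
where $\Theta_0=\alpha\sqrt\kappa\,\theta$ and $\zeta_i\sim\mathcal N(0,1)$.

Thus $\mathbb P$ is a noisy rank-$r$ regression model with condition number $\kappa$. The power of polynomials of degree $\ell$ to separate $\mathbb P$ from $\mathbb Q$ is measured by
$$\mathrm{Adv}_\ell=\sup_{\deg f\le\ell}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}} .$$

**Theorem 3 (Low-degree lower bound).** *For any integer $\ell\ge1$, let*
$$x=50(p+\ell)\Big(\frac1{M_\ell}+\frac1{\kappa\sqrt N}\Big).$$
*If $x<1$, then $\mathrm{Adv}_\ell^2\le1/(1-x)$.*

To pass from polynomials to general algorithms, we use the low-degree hypothesis (Hopkins, 2018; Kunisky et al., 2019) for this one family of problems.

**Assumption 1:** There is a constant $a\ge1$ with the following property. Consider any sequence of parameters with $N\to\infty$ and $p,\kappa\le N$. If $\mathrm{Adv}_{\lceil\ell\log^aN\rceil}$ stays bounded, then no randomized algorithm running in time $N^{O(\ell)}$ tests $\mathbb P$ against $\mathbb Q$ with both error probabilities tending to zero.

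We say that an algorithm *attains* an error level if its error is at most that level with probability $1-o(1)$, uniformly over all instances.

**Theorem 4 (Optimality).** *Suppose that Assumption 1 holds. Let $N,n\to\infty$ with $n\le N^{O(1)}$, and allow $r$, $\ell$ and $\kappa$ to vary. No algorithm running in time $N^{O(\ell)}$ attains error*
$$c_0\sigma^2\min\Big\{1,\frac{K_\ell}{n\log^aN}\Big\}$$
*in either of the following settings:*

*(a) fixed design;*

*(b) the Gaussian model, even when $\Sigma$ is part of the input.*

*(c) Moreover, consider the Gaussian model with $r=1$ and an unknown $\Sigma$ of condition number at most $\kappa\in[1,\sqrt N]$. If $n\le c_0\min\{\kappa\sqrt N,\ N/\log^aN\}$, then no polynomial-time algorithm attains error $\sigma^2/100$.*

### 4.4 Sketch of the proofs

In the analysis of constrained least squares, the noise matters only through its projection onto a subspace containing the possible errors $w-w^*$. Here those errors may span the whole range of $L$. Their $\ell$-th tensor powers, however, span a space whose dimension is at most a number of monomials in $(U,V)$. A linear map cannot increase this dimension, however badly it is conditioned. We project the $\ell$-th Hermite tensor of the noise onto this space and take an $\ell$-th root.

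Write $\omega(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$ for the Gaussian width of $S$, where $g$ is standard normal.

**Lemma 1.** *For $w^*\in\mathcal W$, the set*
$$\mathcal D(w^*)=\bigcup_{R>0}R^{-1}\big(\mathcal C(w^*,R)-w^*\big)$$
*lies in the unit ball and satisfies $\omega(\mathcal D(w^*))\le12\sqrt{K_\ell}$.*

By Proposition 1, each pass of Algorithm 1 has its error in $2R\,\mathcal D(w^*)$. Lemma 1 then shows that the radius can be halved until it is of order $\sigma\sqrt{K_\ell}$.

Measuring a relaxation by its Gaussian or Rademacher complexity follows Chandrasekaran and Jordan (2013) and Barak and Moitra (2016). The $\ell$-th root of the dimension of a space of order-$\ell$ tensors also controls the covering bounds of Diakonikolas and Kane (2020). Their algorithms enumerate a cover, whereas Lemma 1 gives a certificate of degree $\ell$.

The lower bound is a spiked Wishart computation in the style of Bandeira et al. (2020). It depends on the overlap of two independent signals, in which the same quantity $M_k$ appears.

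**Lemma 2.** *Let $\theta'$ be an independent copy of $\theta$, and let $\rho=\langle\theta,\theta'\rangle$. Then $(\mathbb E\rho^{2k})^{1/k}\le9k/M_k$ for every integer $k\ge1$.*

For Theorem 4(b), we give the learner random Gaussian combinations of the $p$ pairs. Their covariance is computed from the $X_i$, so it can be revealed. Under $\mathbb P$ the new problem has rank $r$, while under $\mathbb Q$ it is an unstructured regression in dimension $p$.

### 4.5 Discussion of Theorem 4

**Status of the assumption.** Low-degree hypotheses are false for some specially constructed problems (Buhai et al., 2025), so we assume only the instance that we need. It is the low-rank counterpart of the assumption of Kelner et al. (2024), extended to superpolynomial time. Without it, Theorems 1 and 3 still show that the threshold $M_\ell$ is the same, up to constants, for our degree-$\ell$ relaxation and for the degree-$\ell$ testing lower bound, whenever $M_\ell$ dominates $r(m+q)$.

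**The condition number.** For square matrices of bounded rank, part (c) shows that the sample size $\kappa r(m+q)$ of nuclear norm methods is optimal in polynomial time until it comes within logarithmic factors of $mq$. We do not determine the dependence on intermediate values of $\kappa$ when the rank grows.

## 5 Applications

### 5.1 Rank-one regression

Take $r=1$ and $m=q=d$ in the Gaussian model. Theorems 2 and 4 give the following sample sizes for an error that is a small constant multiple of $\sigma^2$. They hold up to logarithmic factors, whether or not $\Sigma$ is known. Sufficiency is unconditional, and necessity uses Assumption 1.

| Running time | Sample size |
|---|---|
| polynomial | $d^2$ |
| $\exp(d^{\,b})$, $0<b<1$ | $d^{2-b}$ |
| $\exp(d)$ or more | $d$ |

### 5.2 Robust and logistic matrix regression

Lemma 1 also applies to the logistic loss and the Huber loss, with no model for the response.

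**Corollary 1.** *Let $(X,y)$ have any distribution. Let $\phi(y,\cdot)$ be convex and $1$-Lipschitz, with $\mathbb E|\phi(y,0)|<\infty$. One convex minimization over a relaxed ball gives a predictor with*
$$\mathbb E\,\phi(y,\hat f(X))\le\inf_\Theta\mathbb E\,\phi(y,\langle X,\Theta\rangle)+CB\sqrt{K_\ell/n},$$
*where the infimum is over matrices of rank at most $r$ such that $|\langle X,\Theta\rangle|\le B$ almost surely.*

## 6 Summary

On arbitrary designs, an algorithm running in time $(mq)^{O(\ell)}$ can treat a rank-$r$ model as if it had $r(m+q)+r^2mq/(r^2+\ell)$ parameters. Under the low-degree hypothesis, this number cannot be reduced by more than logarithmic factors. Some condition on the design is then necessary for polynomial-time methods to benefit substantially from low rank. Deriving the lower bound from a standard cryptographic assumption remains open.

## A Appendix

We use the following standard facts (Boucheron et al., 2013; Szegő, 1975). The $\epsilon_i$ are independent uniform signs.

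- **(F1)** A $\Lambda$-Lipschitz function of a standard normal vector exceeds its mean by more than $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$. For a convex $\Lambda$-Lipschitz function of $(\epsilon_i)$, the same holds with $\Lambda\sqrt{8t}$.
- **(F2)** If the functions $\varphi_i$ are $\Lambda$-Lipschitz and $J$ is a set of coordinates, then $\mathbb E\sup_{v\in S}\sum_{i\in J}\epsilon_i\varphi_i(v_i)\le\Lambda\sqrt{\pi/2}\,\omega(S)$.
- **(F3)** A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. One of degree at most $k$ that is nonnegative on $[0,\infty)$ equals $s_0(x)+xs_1(x)$, where $s_0,s_1$ are sums of squares and both terms have degree at most $k$.
- **(F4)** The monic Hermite polynomial $\mathrm{He}_\ell$ has real zeros, which are symmetric about $0$ and at most $2\sqrt\ell$ in absolute value. For unit vectors $u,u'$, we have $\mathbb E\,\mathrm{He}_\ell(\langle g,u\rangle)\mathrm{He}_\ell(\langle g,u'\rangle)=\ell!\langle u,u'\rangle^\ell$.

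**Proof of Proposition 1.** Put $k=\ell/2$ and let $E$ be admissible. We first record two inequalities.

Let $F(s,t)$ be a homogeneous polynomial of degree $k$ that is nonnegative for $s,t\ge0$. Let $f_1,f_2$ be sums of squares of affine functions of $w$. Then
$$E\,F(f_1,f_2)\ge0. \tag{1}$$
Indeed, applying (F3) to $F(x,1)$ and homogenizing writes $F$ as a sum of terms $s^it^jh(s,t)^2$. Hence $F(f_1,f_2)$ is a sum of squares of degree at most $\ell$. Taking $F=(s+t)^k-s^k$ gives in particular $Ef_1^k\le E(f_1+f_2)^k$.

For an affine function $f$, we also have
$$(Ef)^\ell\le Ef^\ell. \tag{2}$$
This follows by applying (F3) to the nonnegative polynomial $x^\ell-\mu^\ell-\ell\mu^{\ell-1}(x-\mu)$ with $\mu=Ef$.

(a) Let $x=(w-c)/R$ and suppose that $E\|x\|^\ell\le1$. Young's inequality $s^jt^{k-j}\le\frac jks^k+\frac{k-j}kt^k$ and (1) give $E\|x\|^{2j}\le1$ for $j\le k$. So each squared monomial in $x$ has value at most $1$ under $E$. By Cauchy–Schwarz, all moments of $x$ lie in $[-1,1]$. The constraints on $E$ are closed and convex, so $\mathcal C(c,R)$ is compact and convex.

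For a unit vector $u$, the polynomial $\|x\|^2-\langle u,x\rangle^2$ is a sum of squares. Therefore $\langle u,Ex\rangle^\ell\le E\langle u,x\rangle^\ell\le E\|x\|^\ell\le1$, which gives $\|Ew-c\|\le R$. Finally, evaluation at a point of $\mathcal W$ is admissible.

(b) The polynomial $2\|w-c\|^2+2R^2-\|w-c'\|^2$ is a sum of squares of affine functions. Two applications of (1) give
$$E\|w-c'\|^\ell\le E\big(2\|w-c\|^2+2R^2\big)^k\le2^{2k-1}\big(E\|w-c\|^\ell+R^\ell\big)\le(2R)^\ell.\qquad\square$$

**Proof of Lemma 1.** Write $\mathcal D=\mathcal D(w^*)$. By Proposition 1, it lies in the unit ball. It also lies in the range of $L$, because $E$ annihilates the linear forms vanishing on that range. Hence $\omega(\mathcal D)\le\sqrt{mq}$.

Put $k=\ell/2$ and $\Delta=w-w^*$. Let $\Pi$ be the orthogonal projection onto
$$\mathcal H=\operatorname{span}\{(w-w^*)^{\otimes\ell}:w\in\mathcal W\}.$$
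The tensor $(L(UV^T)-w^*)^{\otimes\ell}$ is a polynomial of degree at most $\ell$ in $U$ and at most $\ell$ in $V$. Its values lie in the span of its coefficients, so
$$\dim\mathcal H\le\binom{rm+\ell}{\ell}\binom{rq+\ell}{\ell}. \tag{3}$$

Let $E$ be admissible with $E\|\Delta\|^\ell\le R^\ell$, and put $T=E\Delta^{\otimes\ell}$. If $S\perp\mathcal H$, then $\langle S,\Delta^{\otimes\ell}\rangle$ vanishes on $\mathcal W$, so $\langle S,T\rangle=0$. Thus $T\in\mathcal H$. Arranged as a $p^k\times p^k$ matrix, $T$ is positive semidefinite with trace $E\|\Delta\|^\ell$. Hence $\|T\|_F\le R^\ell$.

By (F4), $\mathrm{He}_\ell(x)=\prod_{j\le k}(x^2-\tau_j)$ with $0\le\tau_j\le4\ell$. Define the symmetric tensor $H(g)$ by
$$\langle H(g),u^{\otimes\ell}\rangle=\prod_{j\le k}\big(\langle g,u\rangle^2-\tau_j\|u\|^2\big)\qquad\text{for all }u\in\mathbb R^p.$$
Tensor powers span the symmetric tensors. So (F4) gives $\mathbb E\langle H(g),S\rangle^2=\ell!\|S\|_F^2$ for every symmetric $S$, and therefore
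$$\mathbb E\|\Pi H(g)\|_F^2=\ell!\dim\mathcal H. \tag{4}$$

For $s,t\ge0$, we have
$$s^k\le2^k\prod_{j\le k}(s-\tau_jt)+(32\ell t)^k .$$
If $s\ge8\ell t$, this holds because each factor is at least $s/2$. Otherwise, both $s^k$ and the absolute value of the product are at most $(8\ell t)^k$, and $1+2^k\le4^k$.

Apply (2), and then (1) with $f_1=\langle g,\Delta\rangle^2$ and $f_2=\|\Delta\|^2$. This gives
$$\langle g,E\Delta\rangle^\ell\le2^k\langle H(g),T\rangle+(32\ell)^kR^\ell\le\big(2^k\|\Pi H(g)\|_F+(32\ell)^k\big)R^\ell .$$
Consequently,
$$\sup_{v\in\mathcal D}\langle g,v\rangle\le\sqrt2\,\|\Pi H(g)\|_F^{1/\ell}+\sqrt{32\ell}.$$

Let $A=(rm+\ell)(rq+\ell)/\ell$, so that $A\ge\ell$. By (3) and $\ell!\ge(\ell/e)^\ell$, we have $\ell!\dim\mathcal H\le(eA)^\ell$. Jensen's inequality and (4) now give
$$\omega(\mathcal D)\le\sqrt{2eA}+\sqrt{32\ell}\le8\sqrt A.$$
Since $\ell\le r(m+q)$, we have $A\le r^2mq/\ell+2r(m+q)$. Also $\min\{mq,\,r^2mq/\ell\}\le2M_\ell$. The two bounds on the width together give $\omega(\mathcal D)^2\le128K_\ell$. $\square$

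**Proof of Lemma 2.** By rotation invariance, $\rho$ has the law of $\langle U_0,V_0\rangle/r$. Here the subscript $0$ denotes the top $r\times r$ block of a matrix.

Write a standard Gaussian $m\times r$ matrix in polar form as $G=US$. The factor $U$ is uniform and independent of $S$. By symmetry $\mathbb ES=\lambda_mI$, so $\mathbb E[G\mid U]=\lambda_mU$. We have $\mathbb E\operatorname{tr}S^2=mr$ and $\mathbb E\operatorname{tr}S^4=mr(m+r+1)$. Hölder's inequality gives
$$\lambda_m\ge\frac{(mr)^{3/2}}{r\sqrt{mr(m+r+1)}}\ge\sqrt{m/3}.$$

Construct $G'$ and $\lambda_q$ from $V$ in the same way. Then $\langle U_0,V_0\rangle=\mathbb E[\langle G_0,G_0'\rangle\mid U,V]/(\lambda_m\lambda_q)$. By the arithmetic–geometric mean inequality,
$$\mathbb E\langle G_0,G_0'\rangle^{2k}=(2k-1)!!\prod_{j=0}^{k-1}(r^2+2j)\le k^k(r^2+k)^k .$$
Jensen's inequality yields $(\mathbb E\rho^{2k})^{1/k}\le9k(r^2+k)/(r^2mq)$. $\square$

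**Proof of Theorem 1.** Let $w^*=L\Theta^*$, $\mathcal D=\mathcal D(w^*)$ and $\Gamma=\sup_{v\in\mathcal D}\langle\xi,v\rangle$. Adding independent centered Gaussian noise to $\xi$ cannot decrease $\mathbb E\Gamma$, so $\mathbb E\Gamma\le\sigma\omega(\mathcal D)$. By Lemma 1 and (F1), with probability at least $1-\delta$, we have $\Gamma\le\gamma$ and $\|\xi\|$ is at most the initial radius.

On this event, we claim that $\|c-w^*\|\le R$ at every visit to Step 1. This is true initially. If it holds before a pass, then $w^*\in S$. Let $c^+$ be the new center and $v=c^+-w^*$. Proposition 1(b) gives $v\in2R\,\mathcal D$. Optimality of $c^+$ over the convex set $S$ gives $\langle y-c^+,w^*-c^+\rangle\le0$, that is, $\|v\|^2\le\langle\xi,v\rangle$. Since $R\ge8\gamma$,
$$\|v\|^2\le2R\gamma\le R^2/4. \tag{5}$$
This proves the claim. In particular $S$ is never empty, and the algorithm stops with $\|c-w^*\|<8\gamma$. Projection onto the range of $L$ does not increase this distance. $\square$

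**Proof of Theorem 2.** (a) Let $w^*=L\Theta^*$ and $s^2=\sigma^2+\|w^*\|^2\le2\sigma^2$. The $g_i$ are standard normal and $y_i=\langle g_i,w^*\rangle+\xi_i$. Given $y$, the $g_i$ are independent Gaussian vectors with means $y_iw^*/s^2$ and covariance $\preceq I$.

Hence, given $y$, the vector $n^{-1}\sum_iy_ig_i$ is Gaussian with covariance $\preceq(\|y\|/n)^2I$ and mean $\chi w^*\in\mathcal W$, where $\chi=\|y\|^2/(ns^2)$. By Theorem 1, with probability at least $1-\delta$,
$$\|L\hat\Theta-\chi w^*\|^2\le C\chi s^2\big(K_\ell+\log(2/\delta)\big)/n .$$
The variable $n\chi$ is chi-square with $n$ degrees of freedom. Since $\delta\ge e^{-n}$, we have $|\chi-1|\le C\sqrt{\log(1/\delta)/n}\le C$ with probability at least $1-\delta$. The error equals $\|L\hat\Theta-w^*\|^2$, so the triangle inequality completes this part.

(b) Index the $2n_0$ covariates by their positions in the list. They are i.i.d. and independent of the position of the query. Let $w^*=L\Theta^*$ and $\mathcal D=\mathcal D(w^*)$, and define
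$$\Gamma=\sup_{v\in\mathcal D}\sum_{i\le n_0}\xi_iv_i,\qquad Z_R=\sup_{v\in2R\mathcal D,\ \|v\|_\infty\le2B}\ \sum_{i\le n_0}(v_{i+n_0}^2-v_i^2).$$
As in Theorem 1, $\Gamma\le C\sigma\sqrt{K_\ell+\log n}$ with probability at least $1-1/n$.

Exchanging the covariates at positions $i$ and $i+n_0$ preserves their joint law and permutes the coordinates of $\mathcal D$. Thus $Z_R$ has the same law as the supremum of $\sum_i\epsilon_i(v_{i+n_0}^2-v_i^2)$ over the same set. Condition on the covariates. The function $x^2$ is $4B$-Lipschitz on $[-2B,2B]$, so (F2) and Lemma 1 bound the mean of this supremum by $CBR\sqrt{K_\ell}$. The supremum is convex and $4BR$-Lipschitz in $\epsilon$, because $\sum_iv_i^4\le16B^2R^2$. By (F1),
$$Z_R\le CBR\sqrt{K_\ell+\log n}$$
with probability at least $1-n^{-2}$.

The radii of the algorithm come from a deterministic list of at most $n$ values. If the constant in $\gamma$ is large enough, then with probability at least $1-2/n$, we have $4R\Gamma+Z_R\le2R\gamma$ for all of them.

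On this event, repeat the induction from Theorem 1. Initially $\|w^*\|\le B\sqrt{2n_0}$. In each pass, $v\in2R\,\mathcal D$ and $\|v\|_\infty\le2B$, and optimality gives $\sum_{i\le n_0}v_i^2\le2R\Gamma$. Hence
$$\|v\|^2\le2\sum_{i\le n_0}v_i^2+Z_R\le2R\gamma,$$
which is (5). The output therefore satisfies $\|c-w^*\|\le8\gamma$. Off the event, each coordinate has squared error at most $4B^2$. Averaging over the position of the query bounds the expected error by $64\gamma^2/n_0+8B^2/n$.

In the Gaussian model, the bounds on $\Gamma$ and $Z_R$ are unchanged, and $\|w^*\|_\infty\le B$ except with probability $n^{-2}$. Since $|\hat f|\le B$, Cauchy–Schwarz bounds the contribution of this exceptional event by $CB^2/n$. $\square$

**Proof of Theorem 3.** Let $(h_\nu)$ be the orthonormal Hermite basis of $L^2(\mathbb Q)$, and let $\mathbb E_\theta$ denote expectation given $\theta$. Then
$$\mathrm{Adv}_\ell^2=\sum_{|\nu|\le\ell}(\mathbb E_{\mathbb P}h_\nu)^2=\mathbb E_{\theta,\theta'}\sum_{|\nu|\le\ell}\mathbb E_\theta h_\nu\,\mathbb E_{\theta'}h_\nu .$$

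If $Z\sim\mathcal N(0,I+A)$, then $\mathbb E\exp(\langle t,Z\rangle-\|t\|^2/2)=\exp(t^TAt/2)$. So $\mathbb Eh_\nu(Z)$ vanishes for odd $|\nu|$, and is a homogeneous polynomial of degree $k$ in $A$ for $|\nu|=2k$. For small $A$ and $A'$, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-AA')^{-1/2}$.

Let $I+A_\theta$ be the covariance of one pair $(X_i,z_i)$ given $\theta$. Parseval's identity, homogeneity and independence of the $p$ pairs give
$$\sum_{|\nu|=2k}\mathbb E_\theta h_\nu\,\mathbb E_{\theta'}h_\nu=[s^k]\det(I-sA_\theta A_{\theta'})^{-p/2}, \tag{6}$$
where $[s^k]$ denotes the coefficient of $s^k$.

Let $e_0$ be the coordinate vector of $z_i$, and put $\beta=1-\kappa^{-1}$ and $b=\alpha/\sqrt\kappa$. Then
$$A_\theta=-\beta\theta\theta^T+b(\theta e_0^T+e_0\theta^T).$$
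It follows that $\det(I-sA_\theta A_{\theta'})=(1-s\mu_1^2)(1-s\mu_2^2)$, where $\mu_1,\mu_2$ are the eigenvalues of
$$\begin{pmatrix}-\beta&b\\ b&0\end{pmatrix}\begin{pmatrix}\rho&0\\0&1\end{pmatrix}.$$
They solve $\mu^2+\beta\rho\mu-b^2\rho=0$, so $|\mu_j|^2\le T$, where $T=2(\rho^2+|\rho|/\kappa)$. Therefore (6) is at most
$$[s^k](1-sT)^{-p}=\binom{p+k-1}{k}T^k\le\Big(\frac{e(p+k)T}{k}\Big)^k .$$

For $1\le k\le\ell$, we have $M_k\ge M_\ell$ and $k/M_k=k^2(k^{-1}+r^{-2})/N\le2k^2/N$. Lemma 2 and Minkowski's inequality give
$$(\mathbb ET^k)^{1/k}\le2k\Big(\frac9{M_\ell}+\frac{3\sqrt2}{\kappa\sqrt N}\Big).$$
Since $18e<50$, the expectation of (6) is at most $x^k$. The term $k=0$ equals $1$, and summing over $k$ proves the theorem. $\square$

**Proof of Theorem 4.** By scaling, take $\sigma=1$. Let $\ell'=\lceil\ell\log^aN\rceil$, so that $K_{\ell'}\ge K_\ell/(2\log^aN)$. For (a) and (b), it suffices to rule out an error that is a small constant multiple of $\min\{1,K_{\ell'}/n\}$. We may pass to a subsequence on which one of the following two cases always holds.

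Suppose first that $M_{\ell'}\le10r(m+q)$. The matrices of rank at most $r$ contain a linear space of dimension $r\max(m,q)\ge K_{\ell'}/22$. The claim then follows from the classical minimax lower bound, of order $\min\{1,k/n\}$, for linear regression in dimension $k$. That bound holds regardless of running time.

Suppose now that $M_{\ell'}>10r(m+q)$. Then $\ell'\le r^2mq/M_{\ell'}\le M_{\ell'}/400$. Take
$$\kappa=\sqrt N,\qquad p=\min\{n,\lfloor M_{\ell'}/400\rfloor\}.$$
Thus $p\to\infty$, and $p$ is of order $\min\{n,K_{\ell'}\}$. Since $M_{\ell'}\le N$, Theorem 3 gives $\mathrm{Adv}_{\ell'}^2\le2$. We show that an algorithm attaining a small multiple of $p/n$ gives a test that contradicts Assumption 1.

Let $L$ be the $p\times N$ matrix with rows $X_i$. Under $\mathbb P$, we have $z=w+\eta\zeta$, where $w=L\Theta_0$ and $\zeta$ is independent of $(L,\theta)$. With probability tending to one, $\|w\|\le2\sqrt p$ and $\|\eta\zeta\|\le0.11\sqrt p$. Below, $\xi'$ is an independent standard normal vector drawn by the test.

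(a) Give the algorithm the design $L$ and the responses $z+\alpha\xi'$. Add $n-p$ zero covariates with pure noise responses. Let $\hat w$ consist of the first $p$ coordinates of the output.

Under $\mathbb P$, this is a valid instance with coefficient $\Theta_0$, because $\eta^2+\alpha^2=1$. An error of at most $0.16\,p/n$ then gives $\|\hat w-z\|\le0.51\sqrt p$.

Under $\mathbb Q$, given the input of the algorithm, $z$ is Gaussian with covariance $\frac{\alpha^2}{1+\alpha^2}I\succeq0.49I$. A Gaussian vector is most likely to fall in a ball of given radius when the ball is centered at its mean. Hence $\|\hat w-z\|\ge0.6\sqrt p$ with probability tending to one. Thresholding $\|\hat w-z\|$ gives the test.

(b) Draw a standard Gaussian $n\times p$ matrix $G$, and put $t=1/(3\sqrt n)$. Since $p\le n$, we have $t\|G\|\le1$ with probability tending to one, and we work on this event. Give the algorithm $\Sigma=L^TL$, the rows of $GL$ as covariates, and the responses
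$$y=tGz+(I-t^2\eta^2GG^T)^{1/2}\xi' .$$
Let $\hat f$ be its output. Draw $J=\lceil\sqrt p\rceil$ fresh standard normal vectors $g_j\in\mathbb R^p$, and compute
$$e_j=\big(t^{-1}\hat f(L^Tg_j)-\langle g_j,z\rangle\big)/\sqrt p .$$
Decide for $\mathbb P$ if fewer than $0.3J$ of the $|e_j|$ exceed $1/2$.

Under $\mathbb P$, condition on $(L,\theta)$. The covariates are i.i.d. $\mathcal N(0,\Sigma)$. Given $G$, the vector $y-tGw$ is $\mathcal N(0,I)$. Up to total variation $o(1)$, this is an instance of the Gaussian model with $\Theta^*=t\Theta_0$ and signal variance $t^2\|w\|^2\le1$. Suppose that the error is at most $9\cdot10^{-4}p/n$. Given $\hat f$, $L$ and $z$, the $e_j$ are then i.i.d. with root mean square at most $0.09+0.11=0.2$. Each $|e_j|$ exceeds $1/2$ with probability at most $0.16$, so the test is correct with probability tending to one.

Under $\mathbb Q$, condition on $L$, $G$, $y$, $\hat f$ and the $g_j$. Then $z$ is Gaussian with precision matrix
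$$I+t^2G^T(I-t^2\eta^2GG^T)^{-1}G\preceq(1+\alpha^{-2})I,$$
so its covariance is $\succeq0.49I$. Since $J=o(p)$, the Gram matrix of the $g_j/\sqrt p$ is within $o(1)$ of the identity in operator norm, with probability tending to one. The vector $(e_j)$ is then Gaussian with covariance $\succeq0.45I$. Write it as the sum of a $\mathcal N(0,0.45I)$ vector and an independent vector. Given the latter, the events $|e_j|>1/2$ are independent, and each has probability at least $\Pr(|\mathcal N(0,0.45)|>1/2)>0.45$. The test is again correct with probability tending to one.

(c) Take $r=1$, $\ell=1$, $p=2n$ and the given $\kappa$. Then $M_{\ell'}=N/(1+\ell')$. For small $c_0$ and large $N$, Theorem 3 gives $\mathrm{Adv}_{\ell'}^2\le2$. Train on $(X_i,z_i+\alpha\xi_i')$ for $i\le n$. Apply the counting test of part (b), with $J=n$, to the residuals $e_j=\hat f(X_{n+j})-z_{n+j}$.

Under $\mathbb P$, the training data form a valid instance with condition number $\kappa$. An error of at most $1/100$ gives $\mathbb E[e_j^2\mid\hat f,\theta]\le0.02$, so $|e_j|>1/2$ has probability at most $0.08$. Under $\mathbb Q$, the $z_{n+j}$ are independent standard normal variables, independent of the predictions, so this probability exceeds $0.6$. The test succeeds with probability tending to one, which contradicts Assumption 1. $\square$

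**Proof of Corollary 1.** Form the list of $2n_0$ covariates as in Theorem 2(b), and put $R=B\sqrt{2n_0}$. Let $c$ minimize $\sum_{i\le n_0}\phi(y_i,c_i)$ over $\mathcal C(0,R)$, and predict with the coordinate of the query.

Every comparator $\Theta$ has $L\Theta\in\mathcal C(0,R)$ almost surely. So the expected average loss of $c$ on the first half of the list is at most the infimum in the statement. The expected average loss on the second half is the risk of $\hat f$.

Randomly exchange the pairs $(X_i,y_i)$ and $(X_{i+n_0},y_{i+n_0})$, as in the proof of Theorem 2(b). By (F2), the expected difference between the two halves is at most $2\sqrt{\pi/2}\,\mathbb E\,\omega(\mathcal C(0,R))/n_0$. Since $\mathcal C(0,R)\subseteq R\,\mathcal D(0)$, Lemma 1 bounds this by $CB\sqrt{K_\ell/n}$. $\square$
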